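\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\setlist[enumerate]{label=(\roman*)}
\algnewcommand\Input{\item[\textbf{Input:}]}
\algnewcommand\Output{\item[\textbf{Output:}]}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\rk}{rk}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\Un}{\mathbb{U}_n}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

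\title{The separation threshold for learning weakly convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weakly convex hypothesis consists of convex blocks at pairwise distance greater than a threshold $\theta$.
A consistent hypothesis of this kind is easy to find, but it may have one block for each positive example.
For unions of subcubes and of axis-aligned boxes in dimension $n$, polynomial PAC-learnability was known only for $\theta>n/2-1$ and $\theta\geq(2/\mathrm{e}-o(1))n$, respectively, and the approximability of the minimum number $\opt$ of blocks was open.
We determine the threshold for learnability and the order of the best approximation exponent.
We give a domain-independent algorithm that finds a consistent hypothesis with at most $\opt^{h}$ blocks, where $h$ depends only on the metric space and $\theta$.
For subcubes and boxes with $\theta\geq\delta n$, where $\delta>0$ is any constant, it runs in polynomial time and returns $\bigo(\opt^{\lfloor 1/(2\delta)\rfloor})$ blocks.
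We prove that an exponent of order $1/\delta$ is necessary unless $\mathrm{P}=\mathrm{NP}$.
Weakly convex sets with $s$ blocks are properly PAC-learnable in time polynomial in $n$ and $s$ if $\theta=\Omega(n)$, and they are not if $\theta=o(n)$, unless $\mathrm{NP}=\mathrm{RP}$.
For $\theta=o(n)$, statistical query algorithms fail whatever hypotheses they use.
We also show that properly learning disjoint DNF is NP-hard.

\medskip\noindent
\textbf{Keywords:} concept learning $\cdot$ consistent hypothesis finding $\cdot$ weak convexity $\cdot$ Occam algorithms $\cdot$ hardness of approximation
\end{abstract}

\section{Introduction}
\label{sec:intro}
The \emph{consistent hypothesis finding} (CHF) problem asks for a member of a hypothesis class that contains all given positive examples and none of the negative ones.
For convex hypotheses it is solved by the convex hull of the positive examples.
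For hypotheses made of several convex regions, consistency alone says little about unseen data, since each positive example can be given its own region.
What learning requires is a consistent hypothesis with \emph{few} regions.
If the regions are arbitrary subcubes of the Boolean cube, this is the problem of properly learning DNF, which is intractable \citep{PV88,ABFKP08}.

\emph{Weak convexity} restricts the problem by requiring the regions, called \emph{blocks}, to have pairwise distance greater than some $\theta$.
It was studied for Boolean functions by \citet{EHK00} and for general metric spaces by \citet{SHW21}.
Both papers solve the CHF problem by computing a weakly convex hull.
They obtain PAC-learnability when $\theta$ is so large that only polynomially many blocks fit into the domain: $\theta>n/2-1$ for subcubes of $\{0,1\}^n$, and $\theta\geq(2/\mathrm{e}-o(1))n$ for boxes in $[0,1]^n$ with the Manhattan distance.
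For smaller $\theta$, the hull may have exponentially many blocks where two would do (Remark~\ref{rem:hull}).
\citet{SHW21} therefore ask how well the smallest number $\opt$ of blocks of a consistent hypothesis can be approximated.
Behind this lies the question of how much separation makes a union of convex sets efficiently learnable.

We answer both questions.
Our first result is a deterministic algorithm for arbitrary metric spaces (Theorem~\ref{thm:generic}).
From the positive examples and a bound $s$, it computes a weakly convex set with at most $s^h$ blocks that covers the examples and lies inside \emph{every} cover by at most $s$ separated convex blocks.
Here $h$, the \emph{$\theta$-height} of the space, is the number of times a convex hull can be extended by a point at distance greater than $\theta$.
This gives a consistent hypothesis with at most $\opt^h$ blocks, however many blocks fit into the domain.

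For subcubes and boxes with $\theta\geq\delta n$, where $\delta>0$ is any constant, we improve the bound to $\bigo(\opt^{\lfloor1/(2\delta)\rfloor})$ (Theorem~\ref{thm:boxes}).
For $\delta>1/4$ this is a constant factor approximation.
For every $\delta>0$ it yields a proper PAC-learning algorithm that is polynomial in $n$ and in the number of blocks of the target.

We then prove matching lower bounds.
There is a constant $c>0$ such that, for small $\delta$ and $2\leq\theta\leq\delta n$, it is NP-hard to find a consistent hypothesis with $(n\cdot\opt)^{c/\delta}$ blocks (Theorem~\ref{thm:hard}).
Thus, for $\theta=\delta n$, the best exponent achievable in polynomial time is $\Theta(1/\delta)$.
Moreover, \emph{weakly convex sets are properly learnable in polynomial time if $\theta=\Omega(n)$, and not if $\theta=o(n)$}, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:threshold}).
Two further results concern larger hypothesis classes.
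For $\theta\leq n^{1-\gamma}$, learning remains NP-hard if the regions of the hypothesis need only be disjoint (Theorem~\ref{thm:disjoint}).
For $\theta=o(n)$, no efficient statistical query algorithm exists for any hypothesis class (Theorem~\ref{thm:sq}).

\medskip\noindent
\textbf{Outline} \ Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} contains the definitions and the results we cite.
Section~\ref{sec:isolated} introduces the height and isolated sets.
The algorithm is given in Section~\ref{sec:algorithm} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusion} lists what remains open.

\section{Related Work}
\label{sec:related}
The closest results are those of \citet{EHK00} and \citet{SHW21} described above.
Their algorithms join two blocks when weak convexity forces them to.
Ours also joins distant blocks, when this is forced by the bound on the \emph{number} of blocks.
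Like the closure algorithm for intersection-closed classes \citep{Nat87,HSW90}, it uses only positive examples and has no false positives, although sets with at most $s$ blocks do not form an intersection-closed class.
The rule by which it joins blocks adapts an idea from kernelization: \citet{LM05} reduce geometric covering problems by treating overfull flats in order of increasing dimension.
Here the role of the flats is played by a family of sets derived from the separation of the blocks.

Unions of boxes are learnable by greedy covering if the dimension is fixed \citep{BEHW89}.
In high dimension they include DNF, which can be learned in time $2^{\tilde\bigo(n^{1/3})}$ if it has polynomially many terms \citep{KS04}.
Disjoint DNF is learnable in polynomial time with membership queries \citep{BBBKV00}, and queries at distance one from the examples suffice if any two terms have two conflicts \citep{BDS16}.
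We use no queries.
In contrast to work on polyhedra with a margin \citep[e.g.,][]{PV26}, we also assume no gap between positive and negative examples.

\citet{ABFKP08} show that DNF is not properly learnable unless $\mathrm{NP}=\mathrm{RP}$.
The terms of their targets overlap.
Decision trees are special disjoint DNFs, and they are hard to learn by DNF under the randomized exponential time hypothesis \citep{KST23} and by any hypothesis class under subexponential hardness of learning with errors \citep{Var26}.
So the hardness of disjoint DNF was known under assumptions stronger than ours.
NP-hardness is not to be expected from decision trees, as they are properly learnable in quasi-polynomial time \citep{EH89}.
None of these results concerns separation linear in $n$.

\section{Preliminaries}
\label{sec:prelim}
Let $\M=(X,D)$ be a metric space and $\theta>0$.
A closed set $A\subseteq X$ is \emph{$\theta$-convex} if, for all $x,y\in A$ with $D(x,y)\leq\theta$, it contains every $z$ with $D(x,z)+D(z,y)=D(x,y)$.
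It is \emph{convex} if this holds for all $x,y\in A$.
We write $\conv(A)$ for the smallest convex superset of $A$ and call it a \emph{polytope} if $A$ is finite and non-empty.
Two sets are \emph{$\theta$-separated} if each point of one has distance greater than $\theta$ from each point of the other.

Let $\W_\theta$ be the class of finite unions of pairwise $\theta$-separated polytopes.
A member is represented by the list of these polytopes, its \emph{blocks}, and $\W_{\theta,s}$ denotes the members with at most $s$ blocks.
All members of $\W_\theta$ are $\theta$-convex.

Our main examples are the Hamming cube $\Hn=\{0,1\}^n$ and the unit cube $\Un=[0,1]^n$, both with the Manhattan distance.
Their polytopes are the subcubes and the axis-aligned boxes.
In $\Un$, and in $\Hn$ for $\theta\geq2$, the class $\W_\theta$ consists exactly of the $\theta$-convex hulls of finite sets, and our blocks are those of \citet{SHW21}.
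We regard a subcube as a box with sides $\{0\}$, $\{1\}$, or $[0,1]$; in the last case the coordinate is \emph{free}.
The distance of two boxes is the sum of the distances of their sides.
For subcubes it is the number of \emph{conflicts}, i.e., of coordinates fixed to opposite values.
A \emph{disjoint DNF} is a list of pairwise disjoint subcubes, called terms.

\begin{problem}[Minimum CHF]
\label{prob:min}
\emph{Given} $\theta$ and disjoint finite sets $E^+\neq\emptyset$ and $E^-$ in $\M$, \emph{return} a set $H\in\W_\theta$ with $E^+\subseteq H$ and $E^-\cap H=\emptyset$ that has the smallest number $\opt$ of blocks, or ``\textsc{No}'' if there is no such set.
\end{problem}

A PAC-learning algorithm receives $n,s,\eps,\beta$ and random examples from an arbitrary distribution, labeled by a target with at most $s$ blocks (or terms).
With probability at least $1-\beta$ it must return a hypothesis of error at most $\eps$.
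It is \emph{polynomial} if its time is polynomial in $n,s,1/\eps,1/\beta$, with real arithmetic at unit cost.
The dependence on $s$ is necessary, since $\W_{\delta n}$ shatters an exponentially large code for each $\delta<1/2$.
An algorithm for $\W_\theta$ is \emph{proper} if it returns a member of $\W_\theta$, with any number of blocks.

\begin{theorem}[\citealp{BEHW89}]
\label{thm:behw}
The unions of at most $k$ boxes in dimension $n$ have VC-dimension $v=\bigo(nk\log(2k))$.
Given $\bigo((v\log(2/\eps)+\log(1/\beta))/\eps)$ random examples, with probability at least $1-\beta$ every consistent union of at most $k$ boxes has error at most $\eps$.
\end{theorem}

A \emph{label cover} instance consists of a bipartite graph on $N$ vertices $V=V_1\cup V_2$, a set $\Sigma$ of labels, and a set of allowed label pairs for each edge.
Its \emph{value} is the largest fraction of edges that receive an allowed pair under a labeling $\sigma:V\to\Sigma$.
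Labels of two distinct vertices are \emph{compatible} if the vertices are not adjacent or the pair is allowed.
By taking disjoint copies we may assume that $N$ exceeds any given constant.

\begin{theorem}[\citealp{ALMSS98,Raz98}]
\label{thm:lc}
There is an integer $a\geq2$ such that, for every fixed integer $p\geq2$, it is NP-hard to distinguish label cover instances of value $1$ from those of value less than $1/p^2$, where $|\Sigma|\leq p^a$.
\end{theorem}

\section{Isolated Sets in Metric Spaces}
\label{sec:isolated}
We first identify the subsets of the positive examples that can be cut out by a block.
Their number is controlled by the following parameter.

\begin{definition}
The \emph{$\theta$-height} of $\M$ is the supremum of all $h$ for which there are points $x_0,\dots,x_h$ such that $x_i$ is $\theta$-separated from $\conv(\{x_0,\dots,x_{i-1}\})$ for $i=1,\dots,h$.
\end{definition}

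For a box $B$, let $z(B)$ be the sum of its side lengths.
Considering each coordinate separately, we obtain
\begin{equation}
\label{eq:size}
z(\conv(B\cup\{x\}))=z(B)+D(x,B)\enspace.
\end{equation}
Hence the $\theta$-height of $\Hn$ and of $\Un$ is less than $n/\theta$.
For $\theta=\delta n$ it is bounded by a constant, even when exponentially many blocks fit into the space.

\begin{definition}
Let $E\subseteq X$ be finite. A set $K\subseteq E$ is \emph{isolated} if $E\setminus K$ and $\conv(K)$ are $\theta$-separated.
\end{definition}

\subsection{Some Basic Properties of Isolated Sets}
As in \citet{SHW21}, algorithms access the space through \emph{basic operations} on representations of polytopes.
Ours are forming a singleton, forming the convex hull of two polytopes, testing two polytopes for $\theta$-separation, and testing membership.
For boxes each takes time $\bigo(n)$.

\begin{lemma}
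\label{lem:isolated}
Let $\M$ have $\theta$-height at most $h$ and let $E\subseteq X$ with $|E|=m$.
\begin{enumerate}
\item $E$ is isolated, and so is the intersection of two isolated sets.
\item If $B$ is a block of some $C\in\W_\theta$ with $E\subseteq C$, then $B\cap E$ is isolated.
\item Every chain $K_0\subsetneq\dots\subsetneq K_t$ of non-empty isolated sets has length $t\leq h$.
\item There are at most $m^{h+1}$ non-empty isolated sets, and they can be listed with $\bigo(m^{h+3})$ basic operations.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), the claim about $E$ is vacuous.
A point of $E\setminus(K\cap K')$ is $\theta$-separated from $\conv(K)$ or $\conv(K')$, and both contain $\conv(K\cap K')$.
For (ii), we have $\conv(B\cap E)\subseteq B$, and the other points of $E$ lie in other blocks.
For (iii), choose $x_0\in K_0$ and $x_i\in K_i\setminus K_{i-1}$.
Then $x_i$ is $\theta$-separated from $\conv(K_{i-1})\supseteq\conv(\{x_0,\dots,x_{i-1}\})$, so $t\leq h$.

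For (iv), start from a non-empty $A\subseteq E$ and, as long as possible, add a new point of $E$ that is not $\theta$-separated from the convex hull of the current set.
This takes $\bigo(m^2)$ operations and ends with an isolated set $\iso(A)$.
By induction on the steps, every isolated superset of $A$ contains $\iso(A)$.
Now let $K\neq\emptyset$ be isolated.
Choose $x_0\in K$ and then, as long as possible, $x_i\in K\setminus\iso(\{x_0,\dots,x_{i-1}\})$.
The sets $\iso(\{x_0,\dots,x_i\})$ form a strictly increasing chain that ends in $K$.
By (iii), $K=\iso(A)$ for a set $A$ of at most $h+1$ points.
\end{proof}

The algorithm will limit the number of groups into which each isolated set is divided.
The limits must be related as follows.

\begin{definition}
\label{def:budget}
An \emph{$s$-budget} for $E$ assigns a number $w(K)\geq1$ to each non-empty isolated set $K$ such that
\[
w(K_1)+\dots+w(K_k)\leq w(K)
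\]
whenever $2\leq k\leq s$ and $K$ is the union of non-empty isolated sets $K_1,\dots,K_k$ with pairwise $\theta$-separated convex hulls.
\end{definition}

\begin{proposition}
\label{prop:budget}
Let $\M$ have $\theta$-height at most $h$, where $h\geq1$.
Every set $E$ of $m\geq1$ points has an $s$-budget with $w(E)\leq s^h$, which can be computed in $m^{\bigo(h)}$ steps and basic operations.
\end{proposition}
\begin{proof}
Let $\rk(K)$ be the largest length of a chain of non-empty isolated sets ending in $K$, and put $w(K)=s^{\rk(K)}$.
Each $K_i$ in Definition~\ref{def:budget} is a proper subset of $K$, so $w(K_i)\leq w(K)/s$.
By Lemma~\ref{lem:isolated}, $\rk(E)\leq h$, and the ranks can be computed from the list of isolated sets by dynamic programming.
\end{proof}

\section{The Generic Approximation Algorithm}
\label{sec:algorithm}
Algorithm~\ref{alg:main} maintains a partition of the positive examples.
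It visits the isolated sets from small to large and unites all classes that meet a set whose budget is exceeded.
It then takes the convex hulls of the classes and joins those that are too close, as in the hull algorithm of \citet{SHW21}.

\begin{algorithm}[ht]
\caption{\textsc{Budgeted Weakly Convex Hull}}
\label{alg:main}
\begin{algorithmic}[1]
\Require metric space $\M$ and $\theta>0$
\Input finite set $E\neq\emptyset$ and an $s$-budget $w$ for $E$
\Output the blocks of a set $H\in\W_\theta$
\State $\mathcal{P}\gets\{\{x\}:x\in E\}$
\For{all non-empty isolated sets $K$, in order of non-decreasing cardinality}
\If{$K$ meets more than $w(K)$ classes of $\mathcal{P}$}
\State replace these classes by their union \label{line:merge}
\EndIf
\EndFor
\State $\mathcal{R}\gets\{\conv(P):P\in\mathcal{P}\}$ \label{line:hulls}
\While{there are distinct $R_1,R_2\in\mathcal{R}$ that are not $\theta$-separated}
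\State replace $R_1$ and $R_2$ by $\conv(R_1\cup R_2)$
\EndWhile
\State \Return $\mathcal{R}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:generic}
Let $\M$ be a metric space of $\theta$-height at most $h$, where $h\geq1$.
\begin{enumerate}
\item Using $|E|^{\bigo(h)}$ steps and basic operations, Algorithm~\ref{alg:main} returns a set $H\in\W_\theta$ with $E\subseteq H$ and at most $w(E)$ blocks. Moreover,
\begin{equation}
\label{eq:safe}
H\subseteq C\quad\text{for every $C\in\W_{\theta,s}$ with $E\subseteq C$.}
\end{equation}
\item Using $|E^+\cup E^-|^{\bigo(h)}$ steps and basic operations, one can decide whether Problem~\ref{prob:min} has a solution and, if so, find a consistent $H\in\W_\theta$ with at most $\opt^h$ blocks.
\end{enumerate}
\end{theorem}
\begin{proof}
The running time in (i) follows from Lemma~\ref{lem:isolated}(iv), and $E\subseteq H\in\W_\theta$ holds by construction.
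Right after $K$ is visited, it meets at most $w(K)$ classes, because $w(K)\geq1$.
This remains true later, as classes are only united.
For $K=E$ we obtain the bound on the number of blocks.

To prove (\ref{eq:safe}), fix $C$.
We show that at all times each class lies within one block of $C$.
This is true initially.
Suppose that it is true before line~\ref{line:merge} is executed for $K$.
Let $K_1,\dots,K_k$ be the non-empty intersections of $K$ with the blocks of $C$, so that $k\leq s$.
They are isolated by Lemma~\ref{lem:isolated}(i) and (ii), and their convex hulls are pairwise $\theta$-separated.
If $k\geq2$, then all $K_i$ are smaller than $K$ and have been visited.
So $K$ meets at most $\sum_i w(K_i)\leq w(K)$ classes, which contradicts the execution of line~\ref{line:merge}.
Hence $K$ lies in one block.
Every class that meets $K$ lies in the same block, and so does their union.

Since blocks are convex, each member of $\mathcal{R}$ in line~\ref{line:hulls} lies in a block of $C$.
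Two members that are not $\theta$-separated lie in the same block, and so does their convex hull.
This proves (\ref{eq:safe}).

For (ii), run the algorithm on $E^+$ for $s=1,\dots,|E^+|$ with the budgets of Proposition~\ref{prop:budget}.
Return the first output that avoids $E^-$, or ``\textsc{No}'' if there is none.
If a solution exists, then $\opt\leq|E^+|$, since blocks without positive examples can be dropped.
By (\ref{eq:safe}), the search then stops at some $s\leq\opt$.
\end{proof}

\subsection{Learning Weakly Convex Unions of Subcubes and Boxes}
For boxes there is a smaller budget.
It comes from the double counting behind the bound of \citet{Plo60}.

\begin{lemma}
\label{lem:plotkin}
Let $B_1,\dots,B_k$, $k\geq2$, be pairwise $\theta$-separated boxes inside a box $B$, and let $e_i=z(B)-z(B_i)$.
Then $e_i>\theta$ for all $i$.
For every integer $L\geq2$, at most $L-1$ indices satisfy $e_i\leq2\theta(1-1/L)$.
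\end{lemma}
\begin{proof}
The first claim follows from (\ref{eq:size}), applied to $B_i$ and a point of another $B_j$.
For the second, consider any $L$ of the boxes, say $B_1,\dots,B_L$.
For a coordinate $c$ and a number $t$ in the $c$-th side of $B$, let $\lambda_c(t)$ and $\mu_c(t)$ count those boxes whose $c$-th side lies entirely below and entirely above $t$, respectively.
As $\lambda_c+\mu_c\leq L$, we have $\lambda_c\mu_c\leq L(\lambda_c+\mu_c)/4$.
Therefore
\[
\binom{L}{2}\theta<\sum_{i<j\leq L}D(B_i,B_j)=\sum_c\int\lambda_c\mu_c\,dt
\leq\frac L4\sum_c\int(\lambda_c+\mu_c)\,dt=\frac L4\sum_{i\leq L}e_i\enspace.
\]
So the average of $e_1,\dots,e_L$ exceeds $2\theta(1-1/L)$.
\end{proof}

\begin{theorem}
\label{thm:boxes}
Fix $\delta\in(0,1)$ and let $r=\lfloor1/(2\delta)\rfloor$.
There is a constant $c_\delta$ such that the following hold in $\Hn$ and in $\Un$ for all $n$ and all $\theta\geq\delta n$.
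\begin{enumerate}
\item If Problem~\ref{prob:min} has a solution, then a consistent $H\in\W_\theta$ with at most $c_\delta\,\opt^{\,r}$ blocks can be found in time $\bigo(n)\cdot|E^+\cup E^-|^{\bigo(1/\delta)}$.
\item $\W_\theta$ is properly PAC-learnable in polynomial time from
\[
\bigo\bigl((n s^{r}\log(2s)\log(2/\eps)+\log(1/\beta))/\eps\bigr)
\]
examples, where the constant depends on $\delta$. The hypothesis is always a subset of the target.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $2\delta(r+1)>1$, there is an integer $L\geq2$ with $2\delta(1-1/L)(r+1)>1$.
Put $\theta_0=\delta n$ and $\theta_1=2\theta_0(1-1/L)$, and define
\[
w(K)=L^{\lfloor z/\theta_0\rfloor}\,s^{\lfloor z/\theta_1\rfloor},\qquad\text{where } z=z(\conv(K))\enspace.
\]
Let $K_1,\dots,K_k$ be as in Definition~\ref{def:budget}.
Their hulls are $\theta_0$-separated.
By Lemma~\ref{lem:plotkin}, $w(K_i)\leq w(K)/L$ for all $i$, and $w(K_i)\leq w(K)/(Ls)$ for all but at most $L-1$ indices.
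Thus
\[
\sum_i w(K_i)\leq(L-1)\frac{w(K)}{L}+s\,\frac{w(K)}{Ls}=w(K)\enspace,
\]
so $w$ is an $s$-budget.
From $z\leq n<(r+1)\theta_1$ we get $w(E)\leq c_\delta s^r$ with $c_\delta=L^{\lfloor1/\delta\rfloor}$.
The $\theta$-height is less than $1/\delta$, so (i) follows as in Theorem~\ref{thm:generic}(ii).

For (ii), run Algorithm~\ref{alg:main} on the positive examples, or return $\emptyset$ if there are none.
By (\ref{eq:safe}) the output lies in the target and is therefore consistent.
Now apply Theorem~\ref{thm:behw} with $k=c_\delta s^r$.
\end{proof}

\begin{remark}
\label{rem:hull}
Weakly convex hulls give no such guarantee.
Let $\delta<1/3$ and $\theta=\lceil\delta n\rceil$.
By the Gilbert--Varshamov bound, there are $2^{\Omega(n)}$ binary words of length $n-\theta-1$ at pairwise distance greater than $\theta$.
Let $E^+$ contain each of them with both prefixes $0^{\theta+1}$ and $1^{\theta+1}$, and let $E^-$ consist of one of them with a non-constant prefix.
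Then $\opt=2$, but for every $\theta'$ the $\theta'$-convex hull of $E^+$ is either $E^+$ itself or inconsistent.
\end{remark}

\begin{remark}
If $1/(2\delta)$ is not an integer and $\theta=\delta n$, then $r$ is the exact exponent for hypotheses satisfying (\ref{eq:safe}).
Indeed, let $r\geq1$ and let $n$ be a large multiple of $r$.
As $\delta r<1/2$, there is a code of $s$ words of length $n/r$ at pairwise distance greater than $\theta$.
Let $E$ be its $r$-th Cartesian power.
Grouping $E$ by the $i$-th factor gives a superset $C_i\in\W_{\theta,s}$, and $C_1\cap\dots\cap C_r=E$ has $s^r$ blocks.
\end{remark}

\begin{remark}
\label{rem:cuts}
For boxes, the random cuts of locality-sensitive hashing \citep{IM98} give a faster variant, with more blocks and with containment in the target only with high probability.
A cut $x_i\leq t$ with uniformly random $i$ and $t\in[0,1]$ separates two given blocks with probability greater than $\delta$.
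Hence $\lceil\delta^{-1}\ln(4s^2)\rceil$ cuts separate all blocks of the target with probability at least $7/8$.
Using their cells as the classes in line~\ref{line:hulls} gives, for $\beta=1/4$, a proper learning algorithm with running time $(n/\eps)^{\bigo(1)}(2s)^{\bigo(1/\delta)}$.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}
Throughout this section, $\theta=\theta(n)\geq2$ is an integer computable in time polynomial in $n$.

\subsection{Weakly Convex Hypotheses}
The exponents in Theorem~\ref{thm:boxes} and Remark~\ref{rem:cuts} are optimal up to a constant factor.

\begin{theorem}
\label{thm:hard}
There is a constant $c>0$ with the following property.
Let $0<\delta\leq1/132$ and $\theta(n)\leq\delta n$ for all large $n$.
Then, both in $\Hn$ and in $\Un$:
\begin{enumerate}
\item Given $s$ and an instance of Problem~\ref{prob:min} with one negative example, it is NP-hard to distinguish $\opt\leq s$ from $\opt>(ns)^{c/\delta}$.
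\item Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm properly PAC-learns $\W_\theta$ with $\beta=1/4$ in time $\bigo((ns/\eps)^{c/\delta})$.
\end{enumerate}
\end{theorem}

We reduce from label cover.
Each vertex gets a large family of subcubes, indexed by low-degree polynomials, and each label gives a way to pack this family into few blocks.
Blocks from the two sides of the graph will have distance exactly $\theta$ unless they use compatible labels.

\subsubsection*{The Construction}
By Bertrand's postulate there is a prime $p\geq3$ with $1/(44\delta)\leq p\leq1/(22\delta)$.
Take an instance from Theorem~\ref{thm:lc} for this $p$.
The space $\F_p^a$ has at least $p^a$ affine hyperplanes, so we can assign distinct hyperplanes $\Pi_j$ to the labels $j\in\Sigma$.
Put $d=(p-1)/2$, and let $t$ be the least positive integer with
\[
q:=p^{\,t\binom{d+a-1}{a-1}}\geq Np^a\enspace.
\]
Then $q=\bigo(N)$, as $p$ and $a$ are constants.
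Set $n=q^5$, $\theta=\theta(n)$, and $s=Nq$.

Let $P$ be the set of maps $f:\F_p^a\to\F_p^t$ whose $t$ components are polynomials of total degree at most $d$.
Write $f|_j$ for the restriction of $f$ to $\Pi_j$.
For each $j$ there are at most $q$ such restrictions, whereas
\begin{equation}
\label{eq:P}
|P|=p^{\,t\binom{d+a}{a}}=q^{(d+a)/a}>2q^{p/(2a)}\geq2q^{1/(88a\delta)}\enspace.
\end{equation}
We need two standard facts about $f,f'\in P$.
\begin{enumerate}[label=(P\arabic*)]
\item If $f|_j\neq f'|_j$, then $f$ and $f'$ differ on more than half of $\Pi_j$. This is the Schwartz--Zippel lemma, since $d/p<1/2$.
\item If $f\neq f'$, then $f|_j=f'|_j$ for at most $d$ labels $j$. Indeed, as $d<p$, a non-zero component of $f-f'$ is divisible by the affine form of every hyperplane on which it vanishes.
\end{enumerate}

Let $b$ be the power of two with $q\leq b<2q$, and let $\kappa=\lceil4\theta/(p^{a-1}b)\rceil$.
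Repeating the Hadamard code $\kappa$ times gives $b$ binary words of length $\kappa b$ at pairwise distance $\kappa b/2$.
Assign distinct words to the vertices, and also distinct words to the elements of $\F_p^t$.
For $u\in V$ and $f\in P$, let $\langle u,f\rangle$ consist of $p^{a-1}$ copies of the word of $u$, called the \emph{name}, followed by the words of $f(\xi)$ for all $\xi\in\F_p^a$.
Different names have distance $p^{a-1}\kappa b/2\geq2\theta$.
If $f|_j\neq f'|_j$, then by (P1), $\langle u,f\rangle$ and $\langle u,f'\rangle$ differ in more than $\theta$ of the positions that belong to the points of $\Pi_j$.

The $n$ coordinates are divided as follows.
There are a \emph{left} and a \emph{right} part, each as long as $\langle u,f\rangle$, and a \emph{middle} part of length $\theta$.
There is one \emph{test} coordinate $(u,j,g;v,j',g')$ for all $u\in V_1$ and $v\in V_2$, all compatible labels $j$ of $u$ and $j'$ of $v$, and all restrictions $g$ to $\Pi_j$ and $g'$ to $\Pi_{j'}$.
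The remaining coordinates are padding.
There is enough room, because
\[
2(p+1)(4\theta+p^{a-1}b)+\theta+(Np^aq)^2\leq11p\theta+2q^4\leq n\enspace.
\]
For each vertex and each $f\in P$ we define a subcube, called an \emph{atom}, by the table below.
All coordinates that the table does not fix are free.

\begin{center}
\begin{tabular}{lcccl}
\toprule
Atom & Left & Right & Middle & Tests\\
\midrule
$A(u,f)$, $u\in V_1$ & $\langle u,f\rangle$ & free & $0^\theta$ & $1$ at all $(u,j,f|_j;\cdot,\cdot,\cdot)$\\
$A(v,f)$, $v\in V_2$ & free & $\langle v,f\rangle$ & $1^\theta$ & $0$ at all $(\cdot,\cdot,\cdot;v,j,f|_j)$\\
\bottomrule
\end{tabular}
\end{center}

The \emph{path} of an atom starts at its point with all free coordinates $0$ and changes them to $1$ one at a time.
It has at most $n+1$ points and its convex hull is the atom.
Let $E^+$ be the union of all $N|P|$ paths.
Let $E^-=\{x^-\}$, where $x^-$ is a Boolean point whose middle part is not constant.
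For fixed $\delta$, the construction takes polynomial time.

\subsubsection*{The Analysis}
\begin{lemma}
\label{lem:complete}
If the instance has value $1$, then some member of $\W_{\theta,s}$ is consistent with $E^+$ and $E^-$.
\end{lemma}
\begin{proof}
Let $\sigma$ satisfy all edges.
For a vertex $u$ and a restriction $g$ to $\Pi_{\sigma(u)}$, let $T(u,g)$ be the convex hull of all atoms $A(u,f)$ with $f|_{\sigma(u)}=g$.
These at most $Nq$ subcubes cover $E^+$.
They avoid $x^-$, since their middle parts are constant.

Two of them that belong to different vertices on the same side have at least $2\theta$ conflicts in their names.
Two that belong to the same vertex $u$ have more than $\theta$ conflicts in the positions of $\Pi_{\sigma(u)}$.
Finally, for $u\in V_1$ and $v\in V_2$, the labels $\sigma(u)$ and $\sigma(v)$ are compatible.
So $T(u,g)$ and $T(v,g')$ have $\theta$ conflicts in the middle part and one more at the test $(u,\sigma(u),g;v,\sigma(v),g')$.
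\end{proof}

\begin{lemma}
\label{lem:sound}
Suppose that $H\in\W_\theta$ has fewer than $|P|/2$ blocks, avoids $x^-$, and contains all but at most $|P|/2$ of the paths.
Then the instance has value at least $1/d^2>1/p^2$.
\end{lemma}
\begin{proof}
Consecutive points of a path have distance $1\leq\theta$.
Hence a path contained in $H$ lies in one block, and this block contains the whole atom.
For each vertex $u$, at least $|P|/2$ of its paths lie in $H$.
So there are $f_u\neq f'_u$ such that
\[
Q_u=\conv(A(u,f_u)\cup A(u,f'_u))
\]
lies in one block.
Let $L_u=\{j:f_u|_j=f'_u|_j\}$.
By (P2), $|L_u|\leq d$.

Let $u\in V_1$ and $v\in V_2$.
Every coordinate is either free in one of $Q_u,Q_v$ or a conflict between them.
Thus their joint convex hull is the whole space, which contains $x^-$.
It follows that they lie in different blocks and have more than $\theta$ conflicts.
Outside the tests they have exactly $\theta$ conflicts, so both are fixed at some test.
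This test has the form $(u,j,g;v,j',g')$ with $f_u|_j=f'_u|_j=g$ and $f_v|_{j'}=f'_v|_{j'}=g'$.
Hence $L_u$ and $L_v$ contain compatible labels.
Choosing the label of each vertex $u$ uniformly and independently from $L_u$ satisfies each edge with probability at least $1/d^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $c=1/(1200a)$ and $\eps=1/(4N(n+1))$.
As $q\geq9N$, we have $ns/\eps\leq q^{13}$.
Since $13c<1/(88a)$, (\ref{eq:P}) gives
\begin{equation}
\label{eq:gap}
(ns/\eps)^{c/\delta}=o(|P|)\qquad\text{as }N\to\infty\enspace.
\end{equation}
Part (i) follows from (\ref{eq:gap}), Lemmas~\ref{lem:complete} and~\ref{lem:sound}, and Theorem~\ref{thm:lc}.

For (ii), draw examples as follows.
With probability $1/2$ take $x^-$ with a negative label.
Otherwise take a uniformly random point of a uniformly random path, with a positive label.
A path that is not contained in a hypothesis contributes at least $1/(2N|P|(n+1))$ to its error.
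So a hypothesis of error at most $\eps$ avoids $x^-$ and contains all but at most $|P|/2$ paths.

Run the learning algorithm for its allotted time.
Accept if it returns fewer than $|P|/2$ pairwise $\theta$-separated boxes whose union has error at most $\eps$.
This can be checked exactly, because the distribution has polynomial support.
An instance of value $1$ is accepted with probability at least $3/4$, by Lemma~\ref{lem:complete} and (\ref{eq:gap}).
An instance of value less than $1/p^2$ is never accepted, by Lemma~\ref{lem:sound}.
\end{proof}

The upper and lower bounds combine into our main result.

\begin{theorem}
\label{thm:threshold}
Both in $\Hn$ and in $\Un$, the class $\W_\theta$ is properly PAC-learnable in polynomial time if $\theta(n)=\Omega(n)$.
If $\theta(n)=o(n)$, it is not, unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:boxes}(ii).
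If $\theta(n)=o(n)$, then Theorem~\ref{thm:hard}(ii) applies with arbitrarily small $\delta$ and excludes every polynomial running time.
\end{proof}

\subsection{Larger Hypothesis Classes}
The reduction above uses that the hypothesis has the same separation as the target.
For smaller $\theta$, a different reduction needs only that its regions are disjoint.
Its terms are those of the sink function of \citet{CMS20}.

\begin{theorem}
\label{thm:disjoint}
Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial algorithm PAC-learns disjoint DNF with disjoint DNF hypotheses, even for $\eps=1/20$ and $\beta=1/4$.
The same holds if the targets are restricted to $\W_\theta$ in $\Hn$, where $\theta(n)\leq n^{1-\gamma}$ for a constant $\gamma>0$ and all large $n$.
\end{theorem}
\begin{proof}
Suppose that such an algorithm runs in time $(ns)^k$ for an integer $k$.
Put $\ell=7k+1$ and take an instance from Theorem~\ref{thm:lc} with $p=2\ell$ and $N$ large.

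Define a graph $\Gamma$ with node set $V\times\Sigma\times\{1,\dots,N\}$.
Distinct nodes $(u,j,g)$ and $(v,j',g')$ are adjacent if $(u,j)=(v,j')$, or if $u\neq v$ and the labels are compatible.
There is one variable for each edge of $\Gamma$, so $n\leq N^5$.
We view a point of $\Hn$ as an orientation of $\Gamma$, and a term as a set of oriented edges.
For $u\in V$ and $f:\Sigma\to\{1,\dots,N\}$, the set $Z(u,f)=\{(u,j,f(j)):j\in\Sigma\}$ is independent in $\Gamma$.
For an orientation $y$, let $y^{u,f}$ be obtained by directing all edges that meet $Z(u,f)$ into $Z(u,f)$.

To draw an example, choose $y$ and $f$ uniformly, and let $u$ be a random endpoint of a random edge of the instance.
Return $y$ with a negative label or $y^{u,f}$ with a positive label, each with probability $1/2$.
Put $s=N^2$, so that the algorithm returns at most $N^{\ell-1}$ terms.

Suppose first that $\sigma$ satisfies all edges.
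The $s$ nodes $(u,\sigma(u),g)$ form a clique of $\Gamma$.
For each of them, take the term that directs all its edges into it.
These terms are pairwise disjoint and cover all positive examples.
A uniformly random $y$ satisfies one of them with probability at most $s2^{1-s}$.
So the whole sample is labeled by this disjoint DNF except with probability $o(1)$.
With probability $3/4-o(1)$, the algorithm therefore returns a hypothesis of error at most $1/20+o(1)$.

Conversely, let $\varphi$ be a disjoint DNF with at most $N^{\ell-1}$ terms and error at most $1/10$.
We claim that the value is at least $1/(2\ell^2)>1/p^2$.
Let $\lambda=\lceil\ell\log_2N\rceil$, and call a node \emph{heavy} for a term if it is incident with more than $\lambda+|\Sigma|$ edges of the term.
Choose $y$ and $f_u$ for all $u\in V$ uniformly and independently.
Put $Z_u=Z(u,f_u)$ and $x_u=y^{u,f_u}$.
Let $T_u$ be the term of $\varphi$ satisfied by $x_u$, if there is one.
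Give $u$ the label of a random heavy node of $T_u$, or an arbitrary label if there is no such node.

Consider a random edge $uv$ of the instance.
The error rates of $\varphi$ on positive and on negative examples sum to at most $1/5$.
So with probability at least $3/5$, both $x_u$ and $x_v$ satisfy $\varphi$ and $y$ does not.
In addition, the following hold whenever $T_u$ exists, except with probability $o(1)$, and likewise with $u$ and $v$ exchanged.
\begin{enumerate}[label=(\alph*)]
\item \emph{At most $\lambda$ edges of $T_u$ avoid $Z_u$.}
A given term with more such edges is satisfied by $x_u$ with probability at most $2^{-\lambda}\leq N^{-\ell}$, and there are at most $N^{\ell-1}$ terms.
\item \emph{The heavy nodes of $T_u$ lie in $Z_u$, and there are fewer than $\ell$ of them.}
The first part follows from (a), since a node has at most $|\Sigma|$ edges to $Z_u$.
For the second, a given term with at least $\ell$ heavy nodes has all of them in $Z_u$ with probability at most $N^{-\ell}$.
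\item \emph{Every edge of $T_u$ that meets $Z_v$ has an endpoint that is heavy for $T_u$.}
By (a), at most $\lambda+|\Sigma|(\lambda+|\Sigma|)=\bigo(\log N)$ edges of $T_u$ have no heavy endpoint.
As $f_v$ is independent of $y$ and $f_u$, each of them meets $Z_v$ with probability at most $2/N$.
\end{enumerate}
Thus all these events hold together with probability at least $1/2$. Assume that they do.

Some edge of $T_u$ is oriented differently in $y$, and this edge points into $Z_u$.
Every edge on which $x_v$ differs from $y$ points into $Z_v$, and $Z_u\cap Z_v=\emptyset$.
So $x_v$ does not satisfy $T_u$, and $T_u\neq T_v$.
Being disjoint, these two terms contain an edge $e$ with opposite orientations.
Then $x_u$ and $x_v$ differ on $e$, so $e$ meets $Z_u$ or $Z_v$, say $Z_v$.
By (c) and (b), $e$ has an endpoint in $Z_u$ that is heavy for $T_u$.
By the same properties with $u$ and $v$ exchanged, its endpoint in $Z_v$ is heavy for $T_v$.
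These two nodes are adjacent in $\Gamma$, so their labels are compatible.
Both are chosen with probability at least $1/\ell^2$, which proves the claim.

Running the algorithm, checking that its output is disjoint, and estimating its error by sampling thus solves the problem of Theorem~\ref{thm:lc} with bounded error.
Hence $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ \citep{Ko82}.

For the second statement, embed $\Hn$ into the cube of dimension $n'=(2n)^{\lceil1/\gamma\rceil}$ by repeating each coordinate $n'/n>\theta(n')$ times.
The convex hulls of the images of disjoint terms are $\theta(n')$-separated, and the preimage of a disjoint DNF is a disjoint DNF.
So an algorithm for $\W_\theta$ would give one for all disjoint DNFs.
\end{proof}

Finally, we drop all restrictions on the hypothesis.
A \emph{statistical query} algorithm \citep{Kea98} sees no examples.
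It may ask for the expectation of any $[-1,1]$-valued function of a labeled example, and receives it up to an additive tolerance $\tau$.
The following theorem is proved in the Appendix.

\begin{theorem}
\label{thm:sq}
There are constants $c',\delta'>0$ with the following property.
Let $0<\delta\leq\delta'$ and $\theta(n)\leq\delta n$ for all large $n$.
Suppose that an algorithm learns $\W_{\theta,n}$ in $\Hn$ with $\eps=1/(4n)$ and $\beta=1/4$ from $Q$ statistical queries of tolerance $\tau$.
Then $Q/\tau^2\geq n^{c'\log(1/\delta)}$ for infinitely many $n$.
In particular, $Q/\tau^2$ is not polynomially bounded if $\theta(n)=o(n)$.
\end{theorem}

\section{Concluding Remarks}
\label{sec:conclusion}
For subcubes and boxes, weak convexity makes the CHF problem easy for all $\theta\geq2$, but it makes proper learning easy only for $\theta$ linear in the dimension.
For $\theta=\delta n$ and small $\delta$, the best approximation exponent lies between $c/\delta$ and $\lfloor1/(2\delta)\rfloor$.
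We have not determined the leading constant.

For unrestricted hypotheses, our lower bound covers only statistical query algorithms, and its exponent is of order $\log(1/\delta)$.
An algorithm with this exponent, uniformly in $\delta$, would learn all disjoint DNFs in quasi-polynomial time.
Whether that is possible remains open.

Bounded height is sufficient for efficient approximation in any metric space with efficient basic operations.
It is not necessary, as unions of intervals on a line show.
It would be interesting to characterize the spaces in which a consistent hypothesis with polynomially many blocks in $\opt$ can be found efficiently.

\section*{Appendix}
\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We use the orthogonality argument of \citet{BFJKMR94}.
Let $M=\lfloor1/(20\delta)\rfloor$, let $k$ be a large multiple of $10$, and put $n=2^{k/2}$.
At most $2^{0.47k}$ vectors of $\F_2^k$ have weight at most $k/10$.
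A random subspace of dimension $k/2$ contains a given non-zero vector with probability at most $2^{-k/2}$, and so does its dual.
Hence there is a subspace $G$ with $n$ elements such that all non-zero vectors of $G$ and $G^\perp$ have weight greater than $k/10$.

Consider the uniform distribution on $\{0,1\}^{k\times M}$.
For $\pi\in\{1,\dots,M\}^k$, let
\[
C_\pi=\{x:(x_{1,\pi_1},\dots,x_{k,\pi_k})\in G\}\enspace.
\]
This is a union of $n$ subcubes at pairwise distance greater than $k/10$.
Embed the domain into $\Hn$ by repeating each coordinate $\lfloor n/(kM)\rfloor\geq n/(2kM)$ times and padding with zeros.
The hulls of the images of the subcubes have pairwise distance greater than $n/(20M)\geq\theta$.
So the algorithm learns every $C_\pi$.

Choose greedily a set $S$ of vectors $\pi$ that pairwise agree in at most $k/10$ positions.
Each choice excludes at most $2^kM^{9k/10}$ vectors, so
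\[
|S|\geq M^{k/10}2^{-k}=n^{(\log_2M)/5-2}\enspace.
\]
The function $g_\pi=\mathbf{1}_{C_\pi}-1/n$ is a linear combination of parities indexed by the non-zero vectors of $G^\perp$.
Each of these parities involves more than $k/10$ variables, all of the form $x_{i,\pi_i}$.
Hence the $g_\pi$ with $\pi\in S$ are pairwise orthogonal, and $|g_\pi|\leq1$.

Fix the random choices of the algorithm.
Answer each query $\psi$ as if the label were independent of $x$ and positive with probability $1/n$.
For the target $C_\pi$, this answer is off by $|\langle\psi(\cdot,1)-\psi(\cdot,0),g_\pi\rangle|$.
By Bessel's inequality, this exceeds $\tau$ for at most $4/\tau^2$ vectors $\pi\in S$.
If the resulting hypothesis $H$ has error at most $1/(4n)$ for $C_\pi$, then
\[
\langle\mathbf{1}_H,g_\pi\rangle\geq\frac1n\Bigl(1-\frac1n\Bigr)-\frac1{4n}\geq\frac1{2n}\enspace,
\]
which holds for at most $4n^2$ vectors $\pi\in S$.
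So, against an oracle that gives these answers whenever they are within the tolerance, the algorithm succeeds for at most $4Q/\tau^2+4n^2$ of the targets.
Averaging over its random choices gives $4Q/\tau^2+4n^2\geq\frac34|S|$.
The claim follows for sufficiently small $\delta'$ and $c'$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Alekhnovich et~al.(2008)]{ABFKP08} M.~Alekhnovich, M.~Braverman, V.~Feldman, A.~Klivans, and T.~Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74(1), 2008.
\bibitem[Arora et~al.(1998)]{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45(3), 1998.
\bibitem[Bary-Weisberg et~al.(2016)]{BDS16} G.~Bary-Weisberg, A.~Daniely, and S.~Shalev-Shwartz. Distribution free learning with local queries. arXiv:1603.03714, 2016.
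\bibitem[Beimel et~al.(2000)]{BBBKV00} A.~Beimel, F.~Bergadano, N.~Bshouty, E.~Kushilevitz, and S.~Varricchio. Learning functions represented as multiplicity automata. \emph{J. ACM}, 47(3), 2000.
\bibitem[Blum et~al.(1994)]{BFJKMR94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[Blumer et~al.(1989)]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36(4), 1989.
\bibitem[Chattopadhyay et~al.(2020)]{CMS20} A.~Chattopadhyay, N.~Mande, and S.~Sherif. The log-approximate-rank conjecture is false. \emph{J. ACM}, 67(4), 2020.
\bibitem[Ehrenfeucht and Haussler(1989)]{EH89} A.~Ehrenfeucht and D.~Haussler. Learning decision trees from random examples. \emph{Inf. Comput.}, 82(3), 1989.
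\bibitem[Ekin et~al.(2000)]{EHK00} O.~Ekin, P.~Hammer, and A.~Kogan. Convexity and logical analysis of data. \emph{Theor. Comput. Sci.}, 244:95--116, 2000.
\bibitem[Helmbold et~al.(1990)]{HSW90} D.~Helmbold, R.~Sloan, and M.~Warmuth. Learning nested differences of intersection-closed concept classes. \emph{Mach. Learn.}, 5, 1990.
\bibitem[Indyk and Motwani(1998)]{IM98} P.~Indyk and R.~Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. In \emph{STOC}, 1998.
\bibitem[Kearns(1998)]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.
\bibitem[Klivans and Servedio(2004)]{KS04} A.~Klivans and R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.}, 68(2), 2004.
\bibitem[Ko(1982)]{Ko82} K.~Ko. Some observations on the probabilistic algorithms and NP-hard problems. \emph{Inf. Process. Lett.}, 14(1), 1982.
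\bibitem[Koch et~al.(2023)]{KST23} C.~Koch, C.~Strassle, and L.-Y.~Tan. Superpolynomial lower bounds for decision tree learning and testing. In \emph{SODA}, 2023.
\bibitem[Langerman and Morin(2005)]{LM05} S.~Langerman and P.~Morin. Covering things with things. \emph{Discrete Comput. Geom.}, 33(4), 2005.
\bibitem[Natarajan(1987)]{Nat87} B.~Natarajan. On learning Boolean functions. In \emph{STOC}, 1987.
\bibitem[Patel and Vempala(2026)]{PV26} S.~Patel and S.~Vempala. Tight bounds for learning polyhedra with a margin. arXiv:2604.14614, 2026.
\bibitem[Pitt and Valiant(1988)]{PV88} L.~Pitt and L.~Valiant. Computational limitations on learning from examples. \emph{J. ACM}, 35(4), 1988.
\bibitem[Plotkin(1960)]{Plo60} M.~Plotkin. Binary codes with specified minimum distance. \emph{IRE Trans. Inf. Theory}, 6(4), 1960.
\bibitem[Raz(1998)]{Raz98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 27(3), 1998.
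\bibitem[Stadtl\"ander et~al.(2021)]{SHW21} E.~Stadtl\"ander, T.~Horv\'ath, and S.~Wrobel. Learning weakly convex sets in metric spaces. arXiv:2105.06251 (long version), 2021.
\bibitem[Vardi(2026)]{Var26} G.~Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
\end{thebibliography}

\end{document}
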